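\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\diag}{diag}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\MI}{\mathsf{I}}

\title{Distortion-Free Performance Indices for Imbalanced Data Classification: A Complete Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An index for imbalanced classification should not be distorted by the class proportions or by the number of classes, and it should not collapse when one class fails. These requirements have been checked for a few popular indices. We restate them as conditions on the ranking of classifiers, add that post-processing should earn no credit, and determine all indices that satisfy them. No formula, averaging rule or continuity is assumed. Apart from breaking ties, every such index ranks classifiers by an average of logarithms of nested power means, taken first over the instances of a class and then over the classes, with all exponents at most one. If the ranking also survives the addition of unrelated classes, a single, uniquely determined member of this family remains. The members that depend only on the class-specific accuracies of a diagonally dominant confusion matrix are exactly the power means between GMean and balanced accuracy. The proof rests on an exact formula for the side information needed to turn one classifier into another, even when their numbers of classes differ.
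\end{abstract}

\section{Introduction}

\subsection{Overview}
When some classes are much rarer than others, overall accuracy rewards a classifier for neglecting them. Common substitutes are the geometric mean of the class-specific accuracies (GMean), their arithmetic mean (ACSA, or balanced accuracy), and variants of the areas under the ROC and recall--precision curves.

Mullick, Datta, Dhekane and Das \cite{mullick} asked which of these are appropriate. They required an index to be unaffected by the class proportions of the test set, to have a range independent of the number of classes, and to stay informative when a single class is misclassified. They examined nine indices and repaired several. GMean, ACSA and a modified recall--precision index, mAURPC-OVA, met the first two requirements.

Behind that study lies a larger question: among \emph{all} functions of the confusion matrix, which ones are appropriate? We answer it for a ranking version of the requirements. The basic indices in the answer are easy to describe. Convert each output $y$ of the classifier into probabilities $R(x|y)$ for the classes $x$. Within each class, take the power mean of order $s$ of the probability given to the true class. Across the classes, take the power mean of order $p$. Finally, use the best conversion $R$. Table~\ref{tab:list} lists familiar cases.

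\begin{table}[ht]
\centering\small
\caption{Familiar nested power means, up to monotone rescaling. Each is evaluated after the best post-processing, and $\alpha=1/(1-s)$.}
\label{tab:list}
\begin{tabular}{ccl}\toprule
$p$ (classes) & $s$ (instances) & Index\\ \midrule
$1$ & $1$ & ACSA\\
$0$ & $1$ & GMean\\
$-1$ & $1$ & Harmonic mean of the class-specific accuracies\\
$-\infty$ & $1$ & Worst class-specific accuracy\\
$0$ & $0$ & Class-balanced log-likelihood (mutual information, uniform prior)\\
$s$ & $s$ & Sibson information of order $\alpha$, uniform prior\\
$0$ & $s$ & Augustin information of order $\alpha$, uniform prior\\
$1$ & $s$ & R\'enyi capacity of order $\alpha$\\ \bottomrule
\end{tabular}
\end{table}

\subsection{Background}
Sokolova and Lapalme \cite{sokolova} compared indices through their invariances. Further axioms were studied by Sebastiani \cite{sebastiani}, G\"osgens \emph{et al.} \cite{gosgens}, Opitz \cite{opitz} and Pi\'erard \emph{et al.} \cite{pierard}. These works test given indices, prove that some properties are incompatible, or construct families with good properties. Ortigosa-Hern\'andez \emph{et al.} \cite{ortigosa} recommended power means of the class-specific accuracies with $p\le1$. We know of no earlier description of all prior-invariant indices that are consistent across numbers of classes.

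The closest classification theorems come from information theory and economics. Mu \emph{et al.} characterized additive divergences \cite{mu21} and additive statistics of one random variable \cite{mu24}. Extensions to several distributions appear in \cite{farooq,haapasalo}. There the set of classes is fixed, and a product means repeated observation of the same class. Rubboli \emph{et al.} \cite{rubboli} characterized conditional entropies. Their axioms allow the classes to be permuted separately for each output. This erases which class suffers the errors and so excludes indices such as GMean. Their outer average, like that in the two-parameter information of Li \emph{et al.} \cite{li}, runs over outputs, whereas ours runs over classes.

\subsection{Motivation}
Two kinds of distortion are distinguished in \cite{mullick}.

\textbf{Type 1 distortion} is dependence on the class proportions. It disappears exactly when the index is a function of the row-normalized confusion matrix.

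\textbf{Type 2 distortion} is dependence on the number of classes. The safeguard in \cite{mullick} is that the range of the index be fixed. However, any bounded nonconstant index can be given a fixed range by rescaling it for each number of classes, and this never changes which classifier wins. The number of classes can also change the winner.

\begin{example}
The index mAURPC-OVA is the average of the mean recall and the mean precision of the row-normalized matrix. It satisfies all three conditions of \cite{mullick}. Let
\[
W=\begin{bmatrix}0.7&0.3\\0.3&0.7\end{bmatrix},\qquad
V=\begin{bmatrix}1&0\\0.8&0.2\end{bmatrix}.
\]
The index prefers $W$, by $0.700$ to $0.689$. Now divide each class into four by an independent attribute, which both classifiers recognize with the same matrix $T=V\otimes V$. Mean recall and mean precision are both multiplicative. The eight-class scores are therefore $0.338$ for $W\otimes T$ and $0.343$ for $V\otimes T$, and the ranking is reversed.
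\end{example}

We therefore impose conditions on rankings only. They compare only classifiers with equally many classes, so no rescaling can help an index to pass them.

\subsection{Contribution}
Our results are the following. Table~\ref{tab:summary} separates them from the known ingredients.
\begin{enumerate}
\item We construct a family of indices $\Phi_{p,\mu}$ satisfying the conditions (Theorem~\ref{thm:suff}). Here $p\in[-\infty,1]$, and $\mu$ is a probability measure on the exponents $s\in[-\infty,1]$.
\item We show that this family determines the exact cost of converting any classifier into any other (Theorem~\ref{thm:cost}).
\item Our main result is that the family is complete. Apart from ties, every index satisfying the conditions ranks classifiers by an average of the $\Phi_{p,\mu}$ (Theorem~\ref{thm:main}).
\item Stability under the addition of unrelated classes leaves exactly one pair $(p,\mu)$ (Theorem~\ref{thm:single}). Dependence on class-specific accuracies alone then leaves exactly the segment from GMean to ACSA (Theorem~\ref{thm:acc}).
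\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Ingredients of this article and their origin.}
\label{tab:summary}
\begin{tabular}{p{6.2cm}p{8.6cm}}\toprule
Topic & Origin\\ \midrule
The quantity $A_s$ (Lemmas~\ref{lem:form}, \ref{lem:prop}) & Augustin information \cite{csiszar,nakiboglu,kamatsuka}; the properties we need are proved again. A similar concave--convex pair occurs for graphs in \cite{vrana}.\\
From rankings to numbers (Lemma~\ref{lem:scale}) & Adaptation of a classical argument \cite{krantz}.\\
Exact simulation (Lemma~\ref{lem:list}) & One-shot form of an asymptotic result in \cite{cubitt}.\\
From a comparison theorem to an integral & Hahn--Banach argument of \cite{mu21}; see also \cite{haapasalo}.\\
Lemmas~\ref{lem:couple}, \ref{lem:partner} and Theorems~\ref{thm:suff}--\ref{thm:acc} & This article.\\ \bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prop} states the conditions. Sections~\ref{sec:family}--\ref{sec:special} contain the analysis, Section~\ref{sec:disc} discusses the choice of an index, and Section~\ref{sec:conc} concludes.

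\section{Desirable Properties for the Ranking of Classifiers}\label{sec:prop}

\begin{definition}
A \emph{confusion matrix} is a finite nonnegative real matrix with positive row sums. Rows are classes $x$ and columns are outputs $y$. Its row normalization is a stochastic matrix $W=[W(y|x)]$, whose number of rows is written $C_W$ or $C$. An \emph{index} is any real function $f$ on confusion matrices.
\end{definition}

Real entries correspond to expected counts. The matrix need not be square, so rejections and quantized scores are allowed.

\begin{definition}
Let $I_k$ be the $k\times k$ identity matrix and $O_k$ the $k\times1$ matrix of ones. They are the perfect and the uninformative classifier on $k$ classes. We use four operations on stochastic matrices.
\begin{enumerate}
\item The Kronecker product $W\otimes T$ subdivides the classes by an attribute that is recognized independently by $T$. We write $W^n$ for the $n$-th Kronecker power.
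\item The block diagonal matrix $W\oplus T$ adds classes that are never confused with the old ones.
\item A \emph{post-processing} of $W$ is a matrix $WR$ with $R$ stochastic.
\item A \emph{$k$-refinement} of $W$ is a stochastic matrix $\widetilde W$ with outputs $(y,z)$, $z\in\{1,\dots,k\}$, such that $\sum_z\widetilde W(y,z|x)=W(y|x)$. It describes the classifier together with a $k$-valued hint.
\end{enumerate}
\end{definition}

\begin{condition}[class proportions]\label{c1}
The index depends only on the row-normalized matrix, and not on the order of its rows.
\end{condition}

From now on all confusion matrices are stochastic.

\begin{condition}[number of classes]\label{c2}
If $C_W=C_V$, then for every $T$,
\[
f(W)\ge f(V)\iff f(W\otimes T)\ge f(V\otimes T).
\]
\end{condition}

\begin{condition}[no collapse]\label{c3}
If $\widetilde W$ is a $2$-refinement of $W$, then $f(\widetilde W\otimes O_2)\le f(W\otimes I_2)$.
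\end{condition}

On both sides of Condition~\ref{c3}, the classes are split by a new binary attribute and the classifier gets one yes/no answer. The condition says that no use of this answer is better than asking for the new attribute, about which nothing was known. Thus a defect that one answer can repair has a bounded cost. The failure of a single class is such a defect, since one can ask whether the instance belongs to that class.

\begin{condition}[information]\label{c4}
We have $f(WR)\le f(W)$ for every post-processing, and $f(O_2)<f(I_2)$.
\end{condition}

This is Blackwell's monotonicity \cite{blackwell}, and it is not among the conditions of \cite{mullick}. It credits a classifier with the best use of its output. An ordinary index $g$ on square matrices, such as GMean, is made monotone by passing to $\sup_R g(WR)$.

\begin{condition}[unrelated classes]\label{c5}
If $C_W=C_V$ and $f(W)\ge f(V)$, then $f(W\oplus T)\ge f(V\oplus T)$ for every $T$.
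\end{condition}

\begin{definition}
An index is \emph{distortion-free} if it satisfies Conditions~\ref{c1}--\ref{c4}, and \emph{decomposable} if it satisfies Condition~\ref{c5}. A function $\varphi$ \emph{represents} $f$ if $f(W)>f(V)$ whenever $C_W=C_V$ and $\varphi(W)>\varphi(V)$.
\end{definition}

So $f$ ranks classifiers as $\varphi$ does, except that it may break ties of $\varphi$.

Logarithms are natural. We write $H$ for entropy, $D(\cdot\|\cdot)$ for relative entropy, and $\MI(J)$ for the mutual information of a joint distribution $J$. The uniform distribution on the classes is $U$, and
\[
d(P)=D(P\|U)=\log C-H(P).
\]
By \emph{minimax} we mean Sion's theorem \cite{sion}: for a continuous convex--concave function on a product of two convex sets, one of them compact, the infimum and supremum commute.

\section{Analysis of the nested power mean indices}\label{sec:family}

For $t\in[-\infty,1]$ and a probability vector $w$, let $\M_t(a;w)=(\sum_iw_ia_i^t)^{1/t}$. This is read as the weighted geometric mean at $t=0$, and as the minimum over the support of $w$ at $t=-\infty$. Uniform weights are omitted. The mean $\M_t$ is concave and nondecreasing in $a$.

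Let $g,h$ be continuous on a compact set, where $h\ge0$ has a unique zero $z_0$. With $1/(-\infty)=0$, put
\[
\ext_t[g,h]=\begin{cases}\max\,(g-h/t),&0<t\le1,\\ g(z_0),&t=0,\\ \min\,(g-h/t),&-\infty\le t<0.\end{cases}
\]
The Gibbs variational formula states that, for positive $a$,
\begin{equation}\label{gibbs}
\log\M_t(a;w)=\ext_t\Big[\sum_iv_i\log a_i,\ D(v\|w)\Big],
\end{equation}
where $v$ ranges over the distributions that vanish wherever $w$ does.

\begin{definition}
Let $\Theta$ be the set of pairs $\theta=(p,\mu)$, where $p\in[-\infty,1]$ and $\mu$ is a Borel probability measure on $[-\infty,1]$. With the weak topology on $\mu$, it is compact and metrizable. For a strictly positive stochastic matrix $R$ from outputs to classes, and a distribution $P$ on the classes, put
\[
\sigma_s(x;W,R)=\M_s\big(R(x|\cdot);W(\cdot|x)\big),\qquad
B_s(P,W)=\sup_R\sum_xP(x)\log\sigma_s(x;W,R).
\]
Let $A_s(P,W)=B_s(P,W)+H(P)$, and let $A_\mu,B_\mu$ be the integrals of $A_s,B_s$ against $\mu$. Define
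\begin{equation}\label{phi}
\Phi_{p,\mu}(W)=\log C+\ext_p\big[B_\mu(P,W),\,d(P)\big],
\end{equation}
with the extremum taken over $P$. For a Borel probability measure $\Lambda$ on $\Theta$, put $\Phi_\Lambda=\int\Phi_\theta\,d\Lambda(\theta)$.
\end{definition}

The continuity needed in this definition is proved below. Throughout, $\kappa=1-1/p$. Since $\log C+B_\mu=A_\mu+d$,
\begin{equation}\label{kappa}
\Phi_{p,\mu}(W)=\begin{cases}\max_P\{A_\mu(P,W)+\kappa d(P)\},&p>0\quad(\kappa\le0),\\ \min_P\{A_\mu(P,W)+\kappa d(P)\},&p<0\quad(\kappa\ge1).\end{cases}
\end{equation}

Let $\J(W)$ be the set of joint distributions $J(x,y)$ that vanish wherever $W$ does, and let $\J(W,P)$ consist of those with class marginal $P$. For $J\in\J(W,P)$ put $D_W(J)=D(J\|P\times W)$, where $(P\times W)(x,y)=P(x)W(y|x)$. Then
\begin{equation}\label{DW}
D_W(J)=-H_J(Y|X)-\sum J\log W,\qquad \MI(J)-D_W(J)=H_J(Y)+\sum J\log W.
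\end{equation}
Hence, on all of $\J(W)$, the function $D_W$ is continuous and convex, and $\MI-D_W$ is concave.

\begin{lemma}\label{lem:form}
\begin{enumerate}
\item $A_s(P,W)=\ext_s[\MI(J),D_W(J)]$, with $J$ ranging over $\J(W,P)$.
\item If $\mu=\sum_i\mu_i\delta_{s_i}$ has finite support, then
\begin{equation}\label{nested}
\Phi_{p,\mu}(W)=\log C+\log\sup_{(R_i)}\M_p\Big(x\mapsto\prod_i\sigma_{s_i}(x;W,R_i)^{\mu_i}\Big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
1) Applying \eqref{gibbs} to each row gives
\[
\sum_xP(x)\log\sigma_s(x;W,R)=\ext_s\Big[\sum J(x,y)\log R(x|y),\ D_W(J)\Big].
\]
The supremum over $R$ commutes with $\ext_s$. This is trivial for $s\ge0$, and follows from minimax for $s<0$. Finally, $\sup_R\sum J\log R=-H_J(X|Y)=\MI(J)-H(P)$.

2) Write $B_\mu$ as a supremum over $(R_i)$ and exchange it with $\ext_p$ in \eqref{phi}. For $p<0$, minimax applies because $\log\sigma_s$ is concave in $R$. Now use \eqref{gibbs}.
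\end{proof}

\begin{lemma}\label{lem:prop}
\begin{enumerate}
\item $A_s(P,W)$ is jointly continuous in $(s,P)$. It is nonnegative, at most $H(P)$, and at most the logarithm of the number of outputs.
\item $A_s$ is concave in $P$, and $B_s$ is convex in $P$.
\item $B_s(P,WR)\le B_s(P,W)$, and $B_s(P,\widetilde W)\le B_s(P,W)+\log k$ for a $k$-refinement $\widetilde W$.
\item If $P$ has marginals $P_1,P_2$, then
\[
B_s(P,W\otimes V)\ge B_s(P_1,W)+B_s(P_2,V),\qquad A_s(P,W\otimes V)\le A_s(P_1,W)+A_s(P_2,V).
\]
Both are equalities when $P$ is a product.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $J=P\times G$, where $G$ ranges over the compact set of stochastic matrices that vanish wherever $W$ does.

1) If $J^*$ is optimal in Lemma~\ref{lem:form}, then $A_s$ lies between $\MI(P\times W)$ and $\MI(J^*)$, which gives the bounds. For $s\ne0$ the objective is continuous in $(s,P,G)$, so $A_s$ is continuous there. For $s$ near $0$ we have $D_W(J^*)\le|s|\log C$. By Pinsker's inequality, $J^*-P\times W\to0$ uniformly in $P$ as $s\to0$, and so $A_s\to A_0$ uniformly.

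2) $B_s$ is a supremum of linear functions of $P$. For fixed $G$, the function $\MI(P\times G)$ is concave in $P$ and $D_W(P\times G)$ is linear. This proves the concavity of $A_s$ for $s\le0$. For $s>0$ the objective
\begin{equation}\label{split}
(\MI-D_W)-(1/s-1)D_W
\end{equation}
is concave on $\J(W)$, so its maximum over $\J(W,P)$ is concave in $P$.

3) Since $\M_s\le\M_1$, we have $\sigma_s(x;WR,R')\le\sigma_s(x;W,RR')$. Given $\widetilde R$ for $\widetilde W$, the matrix $R(x|y)=k^{-1}\sum_z\widetilde R(x|y,z)$ satisfies $\sigma_s(x;W,R)\ge\sigma_s(x;\widetilde W,\widetilde R)/k$.

4) Product matrices $R$ give the first inequality. For $s\le0$, the second follows by using the product $G_1\otimes G_2$ of the optimizers, for which $\MI$ is subadditive and $D_{W\otimes V}$ is additive. For $s>0$, let $J_1,J_2$ be the marginals of $J$ on the two factors. By \eqref{DW} and the subadditivity of entropy and conditional entropy, the value of \eqref{split} at $J$ is at most the sum of its values at $J_1$ and $J_2$. For a product $P$ we have $H(P)=H(P_1)+H(P_2)$, so the two inequalities force equality.
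\end{proof}

\begin{theorem}\label{thm:suff}
The map $\theta\mapsto\Phi_\theta(W)$ is continuous. It is nonnegative and at most the logarithm of the smaller dimension of $W$. Moreover, $\Phi_\theta(I_k)=\log k$,
\[
\Phi_\theta(W\otimes V)=\Phi_\theta(W)+\Phi_\theta(V),\qquad \Phi_\theta(WR)\le\Phi_\theta(W),
\]
and a $k$-refinement raises $\Phi_\theta$ by at most $\log k$. Consequently, every $\Phi_\Lambda$ is distortion-free.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:prop}, $B_\mu(P,W)$ is continuous in $(\mu,P)$ and lies in $[-\log C,0]$. This gives continuity where $p\ne0$. For $p$ near $0$, an optimizer $P^*$ in \eqref{phi} has $d(P^*)\le|p|\log C$, and the extremum lies between $B_\mu(U,W)$ and $B_\mu(P^*,W)$. This gives continuity at $p=0$.

The bounds follow from \eqref{kappa} and those on $A_\mu$, using $P=U$ as a competitor. The value at $I_k$ follows from $B_s(P,I_k)=0$. The claims about post-processing and refinement follow from Lemma~\ref{lem:prop}(3).

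For additivity, note that $d(P)\ge d(P_1)+d(P_2)$, with equality for products. If $p>0$, the maximized function $A_\mu+\kappa d$ is therefore subadditive by Lemma~\ref{lem:prop}(4). If $p<0$, the minimized function $B_\mu-d/p$ is superadditive. Both are additive on products, so the extrema add. For $p=0$, use that $U$ is a product. Conditions~\ref{c1}--\ref{c4} now follow by integration, since $\Phi_\theta(O_k)=0$.
\end{proof}

\section{Analysis of an arbitrary distortion-free index}\label{sec:main}

We need four supporting lemmas. The first turns a ranking into an additive scale.

\begin{lemma}\label{lem:scale}
A distortion-free index $f$ is represented by a unique $\varphi$ that is additive under $\otimes$ and has $\varphi(O_k)=0$ and $\varphi(I_k)=\log k$ for all $k$. This $\varphi$ ignores the order of the rows, does not increase under post-processing, and increases by at most $\log k$ under $k$-refinement.
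\end{lemma}

\begin{proof}
By Conditions~\ref{c1} and~\ref{c4}, reordering rows or columns and adding zero columns do not change $f$. Write $W\succeq V$ if
\[
f(W\otimes O_{L/C_W})\ge f(V\otimes O_{L/C_V})
\]
for a common multiple $L$ of $C_W$ and $C_V$. By Condition~\ref{c2}, the choice of $L$ is immaterial. Hence $\succeq$ is a total preorder that extends the ranking by $f$, ties $W$ with $W\otimes O_k$, and satisfies $W\succeq V\iff W\otimes T\succeq V\otimes T$.

Condition~\ref{c4} gives $W\succeq I_1$ and $I_2\succ I_1$. By Condition~\ref{c3}, applied $a$ times, every $2^a$-refinement of $W$ is $\preceq W\otimes I_2^a$. Each $W$ is a refinement of $O_{C_W}$, so there is a unique integer $a(W)\ge0$ with
\begin{equation}\label{sandwich}
I_2^{a(W)}\preceq W\prec I_2^{a(W)+1}.
\end{equation}
Multiplying these relations gives $a(W\otimes V)-a(W)-a(V)\in\{0,1\}$. Thus $\varphi(W)=\log2\cdot\lim_na(W^n)/n$ exists and is finite, additive and monotone for $\succeq$. So it represents $f$, and $\varphi(O_k)=0$, $\varphi(I_2)=\log2$. Any additive representing function that vanishes on the $O_k$ is monotone for $\succeq$, so \eqref{sandwich} for $W^n$ gives uniqueness.

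If $\widetilde W$ is a $k$-refinement of $W$, then $\widetilde W^n\preceq W^n\otimes I_2^{\lceil n\log_2k\rceil}$. Hence $\varphi(\widetilde W)\le\varphi(W)+\log k$, and in particular $\varphi(I_k)\le\log k$.

For the reverse inequality, let $l$ be the largest power of $2$ with $l\le k^n$, and arrange $lk^n$ classes in a line. The classifier that reports the block of length $l$ containing the class is $I_{k^n}\otimes O_l$. The one that reports the block of length $k^n$ is $I_l\otimes O_{k^n}$. A short block meets at most two long blocks, so the second is a post-processing of a $2$-refinement of the first. Therefore $\log l\le n\varphi(I_k)+\log2$. Let $n\to\infty$.
\end{proof}

\begin{definition}
For matrices with equally many rows, write $S\to_kT$ if $T$ is obtained from $S$ by reordering the rows, a post-processing, a $k$-refinement and another post-processing.
\end{definition}

We use the following form of the max-flow min-cut theorem. Distributions $q,q'$ on finite sets have a coupling bounded entrywise by $c\ge0$ if and only if
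\begin{equation}\label{flow}
c(\mathcal A\times\mathcal B)\ge q(\mathcal A)+q'(\mathcal B)-1\quad\text{for all sets }\mathcal A,\mathcal B.
\end{equation}

\begin{lemma}\label{lem:list}
Let $S,T$ have $C$ rows, and suppose $T(z|x)=\sum_yS(y|x)K(z|x,y)$ for distributions $K(\cdot|x,y)$. If
\begin{equation}\label{frac}
\sum_z\ \max_{x:\,S(y|x)>0}K(z|x,y)\le\gamma
\end{equation}
for every nonzero column $y$, then $S\to_{2\ell}T$ with $\ell=\lceil8\gamma\log(2C)\rceil$.
\end{lemma}

\begin{proof}
Fix $y$, and write $K_x=K(\cdot|x,y)$ for the rows with $S(y|x)>0$. By \eqref{frac} there is a distribution $Q$ with $K_x\le\gamma Q$ for all these rows. Draw $z_1,\dots,z_\ell$ independently from $Q$. The variables $K_x(z_i)/Q(z_i)$ lie in $[0,\gamma]$ and have mean $1$. By the Chernoff and union bounds, the event
\[
\sum_iK_x(z_i)/Q(z_i)\ge\ell/2\quad\text{for all }x
\]
has probability at least $1-Ce^{-\ell/(8\gamma)}\ge1/2$. Form a list $\mathcal L$ of length $2\ell$ from one sample conditioned on this event and an independent unconditioned sample.

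Fix $x$ and a set $Z$ of outputs of $T$, and let $b=K_x(Z)$. If the first half of $\mathcal L$ lies in $Z$, then $\sum_i1_Z(z_i)K_x(z_i)/Q(z_i)\ge\ell/2$. Before conditioning, this sum has mean $\ell b$. By Markov's inequality, the first half lies in $Z$ with probability at most $4b$. The second half does so with probability $Q(Z)^\ell\le e^{-\ell(1-b)/\gamma}\le e^{-4(1-b)}$. Hence
\[
\Pr(\mathcal L\subseteq Z)\le\min(1,4b)\,e^{-4(1-b)}\le b.
\]
The last step uses $4e^{-2}<1$ for $b\le1/2$, and $\log b\ge-2(1-b)$ for $b\ge1/2$.

This is \eqref{flow} for $c(\mathcal L,z)=1\{z\in\mathcal L\}$. So, knowing $x$, $y$ and $\mathcal L$, one can select an entry of $\mathcal L$ whose law is exactly $K_x$. Drawing $\mathcal L$ from $y$ is a post-processing. Revealing the selected position is a $2\ell$-refinement, and reading the entry is a post-processing.
\end{proof}

We next recall the method of types \cite[Chapter~2]{ck}. The type of a sequence is its empirical distribution, and $\T_P$ is the set of sequences of length $n$ and type $P$. Fix $W,V$, and let $m=(n+1)^{c_0}$, where $c_0$ is their total number of entries. If $x\in\T_P$ and $y\sim W^n(\cdot|x)$, the joint type $J$ of $(x,y)$ has a law $q_P$ that depends only on $P$. There are at most $m$ joint types, and for those in $\J(W,P)$,
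\begin{equation}\label{types}
m^{-1}e^{-nD_W(J)}\le q_P(J)\le e^{-nD_W(J)}.
\end{equation}
Given $J$, the output is uniform on $\{y:(x,y)\in\T_J\}$. If $J$ has marginals $P,Q$, then
\begin{equation}\label{rho}
\rho(J):=\frac{|\T_P|\,|\T_Q|}{|\T_J|}\quad\text{satisfies}\quad m^{-2}e^{n\MI(J)}\le\rho(J)\le m\,e^{n\MI(J)}.
\end{equation}
Primes denote the corresponding objects for $V$.

\begin{definition}
A continuous function $E$ on $\J(W)\times\J(V)$ is \emph{admissible} if, for all distributions $P,P'$:
\begin{enumerate}
\item[(a)] every $J\in\J(W,P)$ has a partner $J'\in\J(V,P')$ with $\max\{D_V(J'),E(J,J')\}\le D_W(J)$;
\item[(b)] every $J'\in\J(V,P')$ has a partner $J\in\J(W,P)$ with $\max\{D_W(J),E(J,J')\}\le D_V(J')$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:couple}
Let $E$ be admissible and $\delta>0$. For all large $n$ and all types $P,P'$, the laws $q_P$ and $q'_{P'}$ have a coupling bounded by $c(J,J')=e^{n(\delta-E(J,J'))}$.
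\end{lemma}

\begin{proof}
The functions $E,D_W,D_V$ are uniformly continuous, so the constants below do not depend on $P,P'$. Applying (a) to $P\times W$ gives $E(P\times W,P'\times V)\le0$. By Pinsker's inequality, there is $\epsilon>0$ such that $c(J,J')\ge1$ whenever $D_W(J)\le\epsilon$ and $D_V(J')\le\epsilon$.

Let $J$ be a type with $D_W(J)>\epsilon$. Move its partner a fraction $\xi$ of the way towards $P'\times V$, where $\xi>0$ is fixed and so small that $E$ changes by at most $\delta/3$. By convexity, $D_V$ is then at most $D_W(J)-\xi\epsilon$. Round the result to a type $\hat J\in\J(V,P')$. This can be done row by row, keeping zeros and changing each entry by at most $1/n$. For large $n$,
\[
D_V(\hat J)\le D_W(J)-\xi\epsilon/2,\qquad E(J,\hat J)\le D_W(J)+\delta/2.
\]
Since $m$ is polynomial in $n$, it follows from \eqref{types} that, for large $n$,
\begin{equation}\label{heavy}
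q'_{P'}(\hat J)\ge m\,q_P(J),\qquad c(J,\hat J)\ge m\,q_P(J).
\end{equation}
By (b), the symmetric statement holds as well.

We now check \eqref{flow}, assuming that its right side is positive. Let $J$ and $J'$ be the most probable elements of $\mathcal A$ and $\mathcal B$. If $D_W(J)$ and $D_V(J')$ are both at most $\epsilon$, then $c(J,J')\ge1$ suffices. Otherwise, by symmetry, assume $D_W(J)>\epsilon$. Then \eqref{heavy} gives $q'_{P'}(\hat J)\ge q_P(\mathcal A)>1-q'_{P'}(\mathcal B)$, so $\hat J\in\mathcal B$. It also gives $c(J,\hat J)\ge q_P(\mathcal A)$, which proves \eqref{flow}.
\end{proof}

We will apply Lemma~\ref{lem:couple} twice, to match outputs and to match classes. For classes, the two matrices are the single uniform rows of lengths $C_W$ and $C_V$. Their joint types are simply class types, and both divergences become $d$. Put
\[
\tau=\max_{\theta\in\Theta}\{\Phi_\theta(V)-\Phi_\theta(W)\},\qquad
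\Gamma(P,P')=\max_{s\in[-\infty,1]}\{A_s(P',V)-A_s(P,W)\}.
\]
The function $\Gamma$ is continuous by Lemma~\ref{lem:prop}.

\begin{lemma}\label{lem:partner}
\begin{enumerate}
\item The function $E_1(J,J')=D_W(J)+\MI(J')-\MI(J)-\Gamma(P,P')$ is admissible for $W,V$. Here $P,P'$ are the class marginals of $J,J'$.
\item The function $E_2(P,P')=d(P')+\Gamma(P,P')-\tau$ is admissible for the two uniform rows.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g$ be concave and $h$ convex, both continuous on a compact convex set, with $\min h=0$. Minimax gives, for $r\ge0$,
\begin{equation}\label{lagr}
\max\{g:h\le r\}=\inf_{\eta\ge0}\{\max(g-\eta h)+\eta r\}.
\end{equation}

1) Fix $P,P'$ and write $\Gamma=\Gamma(P,P')$. Given $J$, let $r=D_W(J)$. The function $\MI$ is convex on $\J(V,P')$. By \eqref{lagr} and Lemma~\ref{lem:form}, with $1/s=-\eta$,
\[
\min_{D_V(J')\le r}\MI(J')=\sup_\eta\{A_s(P',V)-\eta r\}\le\Gamma+\sup_\eta\{A_s(P,W)-\eta r\}\le\Gamma+\MI(J).
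\]
This is (a). Given $J'$, let $r=D_V(J')$. With $1/s=1+\eta$,
\begin{align*}
\max_{D_W(J)\le r}\{\MI(J)-D_W(J)\}&=\inf_\eta\{A_s(P,W)+\eta r\}\\
&\ge\inf_\eta\{A_s(P',V)+\eta r\}-\Gamma\ \ge\ \MI(J')-r-\Gamma.
\end{align*}
This is (b).

2) We have $\Gamma(P,P')=\max_\mu\{A_\mu(P',V)-A_\mu(P,W)\}$, and the expression in braces is affine in $\mu$. By Lemma~\ref{lem:prop}, $A_\mu$ is concave and $A_\mu+d$ is convex in the class distribution.

Given $P$, let $r=d(P)$. For each $\mu$, \eqref{lagr} and \eqref{kappa} with $\kappa=1+\eta$ give
\begin{align*}
\min_{d(P')\le r}\{A_\mu(P',V)+d(P')\}&=\sup_\eta\{\Phi_{p,\mu}(V)-\eta r\}\\
&\le\tau+\sup_\eta\{\Phi_{p,\mu}(W)-\eta r\}\ \le\ \tau+A_\mu(P,W)+r.
\end{align*}
By minimax in $(P',\mu)$, one $P'$ with $d(P')\le r$ works for all $\mu$. It satisfies $E_2(P,P')\le r$, which is (a).

Given $P'$, let $r=d(P')$. For each $\mu$, now with $\kappa=-\eta$,
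\[
\max_{d(P)\le r}A_\mu(P,W)=\inf_\eta\{\Phi_{p,\mu}(W)+\eta r\}\ge\inf_\eta\{\Phi_{p,\mu}(V)+\eta r\}-\tau\ge A_\mu(P',V)-\tau.
\]
By minimax in $(P,\mu)$, one $P$ with $d(P)\le r$ has $\Gamma(P,P')\le\tau$, which is (b).
\end{proof}

We can now compare any two classifiers. A conversion may spend a hint with $k$ values, and is credited for any perfectly recognized attribute with $N$ values that it produces.

\begin{theorem}\label{thm:cost}
For all $W$ and $V$,
\[
\inf\Big\{\frac1n\log\frac kN\ :\ W^n\otimes O_L\to_kI_N\otimes V^n\Big\}=\max_{\theta\in\Theta}\{\Phi_\theta(V)-\Phi_\theta(W)\},
\]
where $n,k,L,N$ range over the positive integers.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:suff}, every conversion satisfies $\log N+n\Phi_\theta(V)\le n\Phi_\theta(W)+\log k$. So the infimum is at least $\tau$. For the converse, fix $\delta>0$ and take $n$ large.

\emph{Matching the types.} Lemmas~\ref{lem:couple} and~\ref{lem:partner} couple the type $P$ of a uniform row of $W^n$ with the type $P'$ of a uniform row of $V^n$. Both laws are rational, so rational couplings are dense, and we may choose one at the price of a factor $2$ in the bound. The same lemmas couple $q_P$ with $q'_{P'}$ for every pair $P,P'$. By \eqref{types}, the conditional probabilities satisfy
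\begin{equation}\label{cond}
\pi(P|P')\le2m\,e^{n(\tau-\Gamma(P,P')+\delta)},\qquad
\pi_{P,P'}(J'|J)\le m\,e^{n(\Gamma(P,P')+\MI(J)-\MI(J')+\delta)}.
\end{equation}

\emph{Matching the rows.} Choose $N$ so that all the numbers $N\pi(P|P')/|\T_P|$ are integers. For each $P'$, partition $\{1,\dots,N\}$ into sets $\Omega(x,P')$, one for each row $x$ of $W^n$, with
\[
|\Omega(x,P')|=N\pi(P|P')/|\T_P|\qquad(x\in\T_P).
\]
To a row $(a,x')$ of $I_N\otimes V^n$ with $x'\in\T_{P'}$, assign the row $x$ for which $a\in\Omega(x,P')$. If $(a,x')$ is uniform, then so is $x$, because $\pi$ has the correct marginals. Thus every $x$ is used the same number $L$ of times. The matrix $S(y|a,x')=W^n(y|x)$ is therefore $W^n\otimes O_L$ with its rows reordered.

\emph{Matching the outputs.} Given the row $(a,x')$ and the output $y$, let $J$ be the type of $(x,y)$. Draw $J'$ from $\pi_{P,P'}(\cdot|J)$, draw $y'$ uniformly subject to $(x',y')\in\T_{J'}$, and output $(a,y')$. For each row, $J'$ has law $q'_{P'}$. So this kernel $K$ turns $S$ exactly into $I_N\otimes V^n$. If $Q'$ is the output marginal of $J'$, the probability of outputting a particular such $(a,y')$ is
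\begin{equation}\label{value}
\pi_{P,P'}(J'|J)\,\rho(J')/|\T_{Q'}|.
\end{equation}

\emph{Counting.} Fix $y$. We bound the maximum in \eqref{frac} by a sum over the pairs $(J,J')$. For a given pair, there are at most $|\T_P|/\rho(J)$ sequences $x$ with $(x,y)\in\T_J$. Hence at most $N\pi(P|P')/\rho(J)$ values of $a$ can occur, and at most $|\T_{Q'}|$ values of $y'$. Each resulting output contributes \eqref{value}. By \eqref{rho} and \eqref{cond}, the left side of \eqref{frac} is at most
\[
N\sum_{J,J'}\pi(P|P')\,\pi_{P,P'}(J'|J)\,\frac{\rho(J')}{\rho(J)}\ \le\ 2m^7Ne^{n(\tau+2\delta)}=:\gamma.
\]

The $j$-th power of $K$ satisfies \eqref{frac} with $\gamma^j$. Lemma~\ref{lem:list} gives
\[
W^{nj}\otimes O_{L^j}\to_{k_j}I_{N^j}\otimes V^{nj},\qquad k_j=2\big\lceil8\gamma^j\log(2C_S^j)\big\rceil.
\]
Letting $j\to\infty$ bounds the infimum by $\tau+2\delta+n^{-1}\log(2m^7)$. Now let $n\to\infty$ and then $\delta\to0$.
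\end{proof}

\begin{theorem}\label{thm:main}
Every distortion-free index is represented by $\Phi_\Lambda$ for some Borel probability measure $\Lambda$ on $\Theta$, and the function $\Phi_\Lambda$ is unique. Conversely, every $\Phi_\Lambda$ is distortion-free.
\end{theorem}

\begin{proof}
The converse is Theorem~\ref{thm:suff}, and uniqueness follows from Lemma~\ref{lem:scale}. Let $\varphi$ be given by that lemma. Every conversion in Theorem~\ref{thm:cost} gives $\log N+n\varphi(V)\le n\varphi(W)+\log k$. Therefore, for all $W,V$,
\begin{equation}\label{dom}
\varphi(V)-\varphi(W)\le\max_\theta\{\Phi_\theta(V)-\Phi_\theta(W)\}.
\end{equation}
Given matrices $W_i$ and integers $c_i$, take $V=\bigotimes_{c_i>0}W_i^{c_i}$ and $W=\bigotimes_{c_i<0}W_i^{-c_i}$. Then
\[
\sum_ic_i\varphi(W_i)\le\max_\theta\sum_ic_i\Phi_\theta(W_i).
\]
By scaling and continuity, this holds for all real $c_i$. Applying it to $\pm c_i$ shows that the left side vanishes whenever the function $\theta\mapsto\sum_ic_i\Phi_\theta(W_i)$ does. So the left side defines a linear functional on a subspace of the continuous functions on $\Theta$, and it is dominated by the sublinear functional $\max$.

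The Hahn--Banach theorem extends it to all continuous functions with the same domination. The extension lies between $\min$ and $\max$, so it is positive and sends $1$ to $1$. By the Riesz theorem, it is integration against a probability measure $\Lambda$. Thus $\varphi=\Phi_\Lambda$.
\end{proof}

\section{Analysis of the decomposable and accuracy-based indices}\label{sec:special}

We first evaluate the family on two kinds of matrices. Let $H_\alpha(w)=(1-\alpha)^{-1}\log\sum_iw_i^\alpha$ be the R\'enyi entropy, extended by limits to $\alpha=0,1,\infty$.

\begin{lemma}\label{lem:eval}
\begin{enumerate}
\item If $W_1,W_2$ contain fractions $\omega_1,\omega_2$ of the rows of $W_1\oplus W_2$, then
\begin{equation}\label{sum}
\Phi_{p,\mu}(W_1\oplus W_2)=\log\M_p\big((e^{\Phi_{p,\mu}(W_i)}/\omega_i)_{i=1,2};\ \omega\big).
\end{equation}
\item If $W$ is circulant with first row $w$, then
\begin{equation}\label{circ}
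\Phi_{p,\mu}(W)=\log C-\int H_{1/(1-s)}(w)\,d\mu(s).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
1) Write $P=(\lambda_1P_1,\lambda_2P_2)$. The output identifies the block, so $B_s(P,W_1\oplus W_2)=\sum_i\lambda_iB_s(P_i,W_i)$. Also $d(P)=D(\lambda\|\omega)+\sum_i\lambda_id(P_i)$. Optimize over $P_1,P_2$ in \eqref{phi}, and then over $\lambda$ by \eqref{gibbs}.

2) The objective in \eqref{kappa} is invariant under cyclic shifts. It is concave for $p>0$ and convex for $p<0$, so $P=U$ is optimal. By concavity, $R$ may likewise be taken circulant. Thus $B_s(U,W)=\sup_v\log\M_s(v;w)$ over positive probability vectors $v$. By H\"older's inequality and its limiting cases, this equals $-H_\alpha(w)$ with $\alpha=1/(1-s)$.
\end{proof}

\begin{theorem}\label{thm:single}
Every $\Phi_{p,\mu}$ is decomposable. Conversely, every decomposable distortion-free index is represented by $\Phi_{p,\mu}$ for exactly one pair $(p,\mu)\in\Theta$.
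\end{theorem}

\begin{proof}
The first statement follows from \eqref{sum}.

\emph{Existence.} Let $\varphi=\Phi_\Lambda$ represent a decomposable $f$. Then
\begin{equation}\label{mono}
C_S=C_{S'}\text{ and }\varphi(S)>\varphi(S')\quad\Longrightarrow\quad\varphi(S\oplus T)\ge\varphi(S'\oplus T).
\end{equation}
Fix $W$ and put $\Delta(\theta)=\Phi_\theta(W)-\varphi(W)$. Let $r,\epsilon>0$ and $u\in\mathbb R$. Replacing $W$ by $W\otimes I_k$ leaves $\Delta$ unchanged, so we may assume that $\varphi(W)>\epsilon$ and $v:=\varphi(W)+u>0$.

Let $S_n$ be one of the three matrices $W^n$ and $I_{\lceil e^{n(\varphi(W)\pm\epsilon)}\rceil}$, and let $T_n=I_{\lceil e^{nv}\rceil}$. Multiply them by suitable factors $O_k$, so that the three choices of $S_n$ have a common number $L_n$ of rows and $T_n$ has $\lceil e^{nr}\rceil L_n$ rows. Write $z=\lim_n\Phi_\theta(S_n)/n$. By \eqref{sum},
\[
\frac1n\Phi_\theta(S_n\oplus T_n)\longrightarrow\begin{cases}\max(z+r\kappa,v),&p>0,\\ v,&p=0,\\ \min(z+r\kappa,v),&p<0.\end{cases}
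\]
The number of outputs is $e^{O(n)}$, so the convergence is bounded by Theorem~\ref{thm:suff}. Define
\[
F_+(g)=\int_{p>0}(g+r\kappa-u)_+\,d\Lambda,\qquad F_-(g)=\int_{p<0}(u-g-r\kappa)_+\,d\Lambda.
\]
Then $\varphi(S_n\oplus T_n)/n$ tends to $v+F_+(g)-F_-(g)$, where $g=\Delta$ or $g=\pm\epsilon$ according to the choice of $S_n$. By \eqref{mono}, the limit for $\Delta$ lies between the other two. Let $\epsilon\to0$, and repeat the argument for $W\otimes W$. We obtain, for all $r>0$ and $u\in\mathbb R$,
\[
F_+(j\Delta)-F_-(j\Delta)=F_+(0)-F_-(0),\qquad j=1,2.
\]

Now fix $r>4\max|\Delta|$. Since $\kappa\ge1$ for $p<0$, all the $F_-$ terms vanish when $u\le r/2$. Since $\kappa\le0$ for $p>0$, all the $F_+$ terms vanish when $u\ge r/2$. Hence $F_\pm(j\Delta)=F_\pm(0)$ for every $u$, separately for each sign. Multiply by $e^{\pm u}$ and integrate over $u$, using $\int(z-u)_+e^u\,du=e^z$. This gives
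\[
\int_{\pm p>0}e^{\pm r\kappa}\big(e^{\pm j\Delta}-1\big)\,d\Lambda=0,\qquad j=1,2.
\]
Subtracting twice the case $j=1$ from the case $j=2$ yields
\[
\int_{\pm p>0}e^{\pm r\kappa}\big(e^{\pm\Delta}-1\big)^2\,d\Lambda=0.
\]
By continuity, $\Delta(\theta)=0$ at every point $\theta$ of the support of $\Lambda$ with $p\ne0$. If such a point exists, then $\varphi=\Phi_\theta$, because $W$ was arbitrary. Otherwise $\Lambda$ is supported on $p=0$, where $\Phi_{0,\mu}$ is affine in $\mu$. Then $\varphi=\Phi_{0,\bar\mu}$ with $\bar\mu=\int\mu\,d\Lambda$.

\emph{Uniqueness.} It suffices to recover $(p,\mu)$ from the function $\Phi_{p,\mu}$. By \eqref{sum}, its value on $O_2\oplus O_1$ is $\log\M_p((3/2,3);(2/3,1/3))$, which is strictly increasing in $p$.

By \eqref{circ}, the function also determines $\int H_\alpha(w)\,d\mu$ for all $w$, where $\alpha=1/(1-s)$. Fix $a\in(0,1)$. Let $w$ have one entry $e^{-na}$ and $\lceil e^n\rceil$ further equal entries. Then $1-H_\alpha(w)/n$ tends boundedly to $(s-a)_+/s$ for $s>0$, and to $0$ for $s\le0$. The right derivative in $a$ of the integrated limit is $-\int_{s>a}s^{-1}d\mu$, which determines $\mu$ on $(0,1]$.

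Next let $w$ have $\lceil e^{na}\rceil$ entries $e^{-n}$ and one further entry. Then $H_\alpha(w)/n$ tends boundedly to $(a-\alpha)_+/(1-\alpha)$ for $\alpha<1$, and to $0$ for $\alpha\ge1$. The right derivative of the integrated limit is $\int_{\alpha\le a}(1-\alpha)^{-1}d\mu$, which determines $\mu$ on $[-\infty,0)$. The remaining mass is at $0$.
\end{proof}

\begin{corollary}\label{cor:panel}
For any finitely many distortion-free indices, there are two classifiers with equally many classes such that all these indices prefer the first, while some $\Phi_{p,\mu}$ prefers the second.
\end{corollary}

\begin{proof}
Let $\varphi_i$ be their representing functions from Lemma~\ref{lem:scale}. Suppose that
\[
\Phi_\theta(V)-\Phi_\theta(W)\le\max_i\{\varphi_i(V)-\varphi_i(W)\}\quad\text{for all }\theta,W,V.
\]
The argument following \eqref{dom} then makes every $\Phi_\theta$ a convex combination of the $\varphi_i$. This is impossible, because $\mu\mapsto\Phi_{0,\mu}$ is affine and injective on an infinite-dimensional convex set. So the inequality fails for some $\theta,W,V$. Choose $\log(k/l)$ strictly between its two sides. The pair $W\otimes I_k$, $V\otimes I_l$ works, after factors $O_j$ are added to equalize the numbers of rows.
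\end{proof}

We finally locate GMean and ACSA within the family.

\begin{definition}
A square matrix is \emph{dominant} if $W(y|x)\le\min\{W(x|x),W(y|y)\}$ for all $x,y$. An index is \emph{accuracy-based} if it takes equal values on dominant matrices with the same diagonal. We write $\M_p^*(W)=\max_R\M_p(\diag(WR))$, where $R$ ranges over the stochastic matrices from outputs to classes.
\end{definition}

\begin{theorem}\label{thm:acc}
\begin{enumerate}
\item If $W$ is dominant and $0\le p\le1$, then $\M_p^*(W)=\M_p(\diag W)$.
\item Every accuracy-based distortion-free index $f$ is represented by $\int_0^1\log\M_p^*\,d\nu(p)$ for a probability measure $\nu$ on $[0,1]$. Every such integral is accuracy-based and distortion-free.
\item If this $f$ is decomposable, it is represented by $\M_p^*$ for exactly one $p\in[0,1]$. The endpoints are GMean and ACSA.
\item If this $f$ satisfies $f(O_3\oplus O_1)=f(O_2\oplus O_2)$, it is represented by $\M_1^*$, that is, by ACSA.
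\end{enumerate}
\end{theorem}

\begin{proof}
1) Let $r_x=W(x|x)>0$. Dominance gives $W(y|x)\le r_x^{1-p}r_y^p$. Hence, for every $R$,
\[
\sum_xr_x^{p-1}(WR)(x|x)\le\sum_{x,y}r_y^pR(x|y)=\sum_yr_y^p.
\]
The gradient of the concave function $\M_p$ at $r$ is a positive multiple of $(r_x^{p-1})_x$. So $\M_p(\diag(WR))\le\M_p(r)$.

2) By \eqref{nested}, $\Phi_{p,\delta_1}=\log C+\log\M_p^*$. Together with Theorem~\ref{thm:suff} and part 1, this proves the second sentence.

For the first, let $\Phi_\Lambda$ represent $f$. Every tie of $f$ is then a tie of $\Phi_\Lambda$. The circulant matrices with first rows $(\frac12,\frac12,0)$ and $(\frac12,\frac14,\frac14)$ are dominant and have the same diagonal. By \eqref{circ}, their values of $\Phi_{p,\mu}$ differ by
\[
\int\big\{H_{1/(1-s)}(\tfrac12,\tfrac14,\tfrac14)-\log2\big\}\,d\mu(s).
\]
The integrand is positive for $s<1$ and zero at $s=1$. Hence $\mu=\delta_1$ for $\Lambda$-almost every $\theta$. Next, $f$ ties the dominant matrices
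\[
W=\begin{bmatrix}\frac12&0&\frac12\\[2pt]0&\frac12&\frac12\\[2pt]0&0&1\end{bmatrix},\qquad
V=\begin{bmatrix}\frac12&\frac12&0\\[2pt]\frac12&\frac12&0\\[2pt]0&0&1\end{bmatrix}.
\]
The matrices $V$ and $O_2\oplus O_1$ are post-processings of each other, so $\M_p^*(V)=\M_p(\frac12,\frac12,1)$ by \eqref{sum}. Reassigning the third output of $W$ attains the accuracies $(\frac{1+a}2,\frac{1+a}2,1-2a)$ for $0\le a\le\frac12$. The choice $a=0$ shows that $\M_p^*(W)\ge\M_p^*(V)$. For finite $p$, the derivative of the mean at $a=0$ has the sign of $2^{1-p}-2$. So the inequality is strict for finite $p<0$, and it is clearly strict for $p=-\infty$. Hence $\Lambda\{p<0\}=0$.

3) Apply the argument of part 2 to the point mass given by Theorem~\ref{thm:single}.

4) By \eqref{sum}, the two values of $\Phi_{p,\mu}$ are $\log\M_p((\frac43,4);(\frac34,\frac14))$ and $\log2$. They are equal at $p=1$, and the first is smaller for $p<1$. Hence $\nu=\delta_1$.
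\end{proof}

\section{Discussion on the choice of an index}\label{sec:disc}

By Theorem~\ref{thm:single}, choosing a decomposable distortion-free index amounts to two decisions. The exponent $p$ sets how strongly weak classes are penalized. The measure $\mu$ sets how strongly poorly predicted instances within a class are penalized. For finitely supported $\mu$, evaluation is the concave maximization \eqref{nested}. Corollary~\ref{cor:panel} shows that reporting a fixed panel of indices cannot replace these decisions.

Every member of the family has the two protections that motivated the second and third conditions of \cite{mullick}. For every $C\ge2$, the index $\Phi_\Lambda/\log C$ has minimum $0$ and maximum $1$. If $W$ and $V$ differ in one row, then $W\to_2V$ and $V\to_2W$, because the hint can say whether the instance belongs to that row. A single class can therefore move $\Phi_\Lambda$ by at most $\log2$. This also repairs the collapse of GMean noted in \cite{mullick}: if one class fails and all the others are recognized perfectly, then $\M_0^*\ge1/2$.

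When only class-specific accuracies matter, Theorem~\ref{thm:acc} shows that GMean and ACSA are the two ends of the available range. The tie in its last part says that separating two groups perfectly has the same value whether they are subdivided evenly or unevenly. An application that needs this property should use ACSA.

Two conditions mark the scope of the results. Because of Conditions~\ref{c1} and~\ref{c4}, the indices measure what can be extracted from a classifier, and do not penalize labels that are merely assigned badly. Condition~\ref{c3} cannot be dropped. The rank of $W$ satisfies the other four conditions. So does every point of the asymptotic spectrum of graphs \cite{zuiddam}, applied to the graph that joins classes sharing an output, since these points are multiplicative, additive and nonincreasing under the addition of edges. A classification without Condition~\ref{c3} would thus have to cover that spectrum, which determines the Shannon capacity of every graph.

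\section{Conclusion and future works}\label{sec:conc}

We determined, up to the breaking of ties, all performance indices whose rankings ignore the class proportions, survive a common subdivision of the classes, do not collapse, and do not reward post-processing. They are averages of the logarithmic nested power means $\Phi_{p,\mu}$. Stability under the addition of unrelated classes selects a single member, and dependence on class-specific accuracies selects the segment from GMean to ACSA.

Three questions remain open. The first is how accurately $\Phi_{p,\mu}$ can be estimated when minority classes have few test instances, since our analysis concerns expected confusion matrices. The second is which further indices appear if Condition~\ref{c3} lets one answer be worth a fixed number of binary attributes. The third is the corresponding classification for multi-label problems.

\end{document}
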